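# Disturbance-Proof Excitation for the Estimation of Multiplicative Faults

Claude

*Autonomous unpublished manuscript*

**Abstract**

A disturbance that a residual generator rejects can still cancel the excitation needed to estimate multiplicative faults. This paper asks how many small constant faults in a discrete-time linear system can be estimated from $K$ sinusoids, whatever the disturbance does. We call an input disturbance-proof if some estimator has asymptotic error proportional to the model mismatch, uniformly over all bounded disturbances, and we characterize these inputs by a rank test. With $n_d$ disturbance channels, at least $2n_d+1$ sensors are necessary. For a nominally observable plant with exactly that many, the largest number of faults, over all fault models, is $2K(1+\nu(n_d+1))$, where $\nu$ is the 2-adic valuation. With one more fault and any positive mismatch, no estimator has a smaller worst-case error than the one that always returns zero. For other sensor counts we obtain the exact number in several infinite families, and always within an additive term per tone that is logarithmic in the number of sensors. The upper bound uses topological K-theory, and the constructions use complex orthogonal designs.

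## 1 Introduction

A multiplicative fault is visible only through the signals that it multiplies. Gleizer, Mohajerin Esfahani and Keviczky [1] estimate several such faults, which may multiply unmeasured states and disturbances, by regressing a disturbance-decoupled residual on filtered measurements. They also design a periodic input that maximizes the smallest singular value of the regressor. That design takes the disturbance to be zero, although only the nominal residual is decoupled from it, and the regressor is not. A disturbance at the frequencies of the input, caused for instance by an agent who has learned the test signal, may therefore undo the excitation. We ask which inputs cannot be undone, and how many faults they can serve.

Guaranteed active diagnosis usually separates finitely many models under disturbances with a known bound [2], [3], while recent work on parametric faults uses a stochastic description [4]. Arbitrary unknown inputs have been considered for distinguishing the modes of a switched system [5] and for identifying additive attacks [6]. For a continuum of parameters, the necessary amount of excitation has been studied without adversarial disturbances. Examples are the richness conditions of [7], which refine the rule of two parameters per sinusoid, and Sontag's bound on the number of experiments [8]. We know of no such count for a continuum of faults under arbitrary disturbances. It turns out that counting equations and unknowns does not give the right answer.

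Consider a nominally observable plant with $n_y$ sensors, $n_d$ disturbances, $p=n_y-n_d$ residuals and $m$ small constant faults. The input has $K$ frequencies in $(0,\pi)$. The contributions are as follows.

1. **Characterization and estimator.** A rank condition is necessary and sufficient for an input to be disturbance-proof (Theorem 3.1). Under it, a normalized version of the regression in [1] has asymptotic bias of second order in the fault. Unlike the bound in [1, Theorem 3.2], the constant does not depend on the disturbance. If any multisine is disturbance-proof, then almost every one with $m$ tones is (Proposition 3.1).

2. **Fault capacity.** For $n_y=2n_d+1$, the largest number of faults, over all fault models, is exactly $2K(1+\nu(n_d+1))$ (Corollary 4.1).

    **2a. A limit for all estimators.** Above an explicit threshold, valid for every sensor count and fault model, an arbitrarily small model mismatch makes the data useless in the minimax sense (Theorem 4.1).

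    **2b. Attainment.** Explicit fault models reach this threshold when $n_y\le 2n_d+2$, when $n_d\le1$, and when $\binom p{n_d}$ is odd. They always come within $2K\log_2p$ of it (Theorem 4.2).

3. **Typical fault models.** In a sufficiently rich class, almost all fault models succeed if and only if $m\le2K(n_y-2n_d)$. For almost every model that fails, disturbances of fixed size hide some faults exactly, even without mismatch (Theorem 4.3).

For one tone and square matrices, the algebraic core of item 2 is the theorem of Adams, Lax and Phillips [9]: a real vector space of complex $p\times p$ matrices whose nonzero members are invertible has maximal dimension $2\nu(p)+2$. That theorem does not settle our question, because different tones may cover different, nonlinear regions of fault space. To rule out a gain from such cooperation, we combine Atiyah's exterior-power obstruction [10] with the covering argument of Lusternik, Schnirelmann and Schwarz [11]. These tools and the matrices in our constructions are classical. The contribution is the reduction of the estimation problem to them and the resulting law for $K$ tones.

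Section 2 formulates the problem. Section 3 treats a given fault model, and Section 4 treats the capacity. Section 5 gives examples, Section 6 concludes, and Section 7 collects the proofs.

**Mathematical notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $e_i$ for the standard basis vectors, and $\mathbb S^{m-1}$ for the unit sphere of $\mathbb R^m$. For a constant matrix $A$, $A^*$ is the conjugate transpose and $A^\dagger$ the pseudo-inverse. The pair $(a,b)$ is a stacked column. For a positive integer $n$, $\nu(n)$ is the exponent of the largest power of two dividing $n$.

## 2 Preliminaries and problem formulation

### 2.1 System model

We use the noise-free, discrete-time model of [1],

$$\Big(H(\mathfrak q)+\sum_{i=1}^m f_iH_i'(\mathfrak q)\Big)\xi+\Big(L(\mathfrak q)+\sum_{i=1}^m f_iL_i'(\mathfrak q)\Big)z=0. \tag{1}$$

Here $\mathfrak q$ is the forward shift and $f\in\mathbb R^m$ is a constant fault. The latent signal $\xi=(x,d)$ consists of $n_x$ internal variables and $n_d$ disturbances. The signal $z=(y,u)$ consists of $n_y$ outputs and $n_u$ inputs. All matrices are real polynomial matrices with $n_x+n_y$ rows. We call $(H,L)$ the *plant* and $(H_i',L_i')_{i=1}^m$ the *fault model*. The following is assumed throughout.

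**Assumption 2.1 (Nominal observability and well-posedness).**

(a) $H(\zeta)$ has full column rank for every $\zeta\in\mathbb C$, and $p:=n_y-n_d\ge1$.

(b) The columns of $[H(\zeta)\ \ L(\zeta)]$ that multiply $(x,y)$ form an invertible matrix whenever $|\zeta|=1$.

Part (a) is the observability assumption of [1] together with the existence of a residual. Part (b) holds for every stable state-space model. For small $f$, it defines the frequency responses $T_u(\zeta,f)$ and $T_d(\zeta,f)$ from $u$ and $d$ to $y$.

By (a), there is a unimodular matrix with row blocks $H^\dagger(\mathfrak q)$ and $N(\mathfrak q)$ such that $H^\dagger H=I$ and $NH=0$. The block $N$ has $p$ rows. Put

$$R:=NL,\qquad G_i:=H_i'H^\dagger L-L_i'.$$

Then $R(\mathfrak q)z$ is the full bank of residuals, and the signals $N(\mathfrak q)G_i(\mathfrak q)z$ are the regressors. The design in [1] uses one polynomial combination of the rows of $N$, followed by a stable scalar filter.

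### 2.2 Multisine inputs and fault signatures

A *$K$-tone input* is a signal

$$u(t)=\operatorname{Re}\sum_{k=1}^K u_k\zeta_k^{\,t},\qquad \zeta_k=e^{\mathrm j\omega_k},\quad u_k\in\mathbb C^{n_u}\setminus\{0\},$$

with distinct $\omega_k\in(0,\pi)$. Set $r:=n_d+1$ and

$$V_k(f):=\begin{bmatrix}T_u(\zeta_k,f)u_k&T_d(\zeta_k,f)\\ u_k&0\end{bmatrix},\qquad V_k:=V_k(0).$$

If the disturbance has phasor $d_k$ at tone $k$, then $z$ has phasor $V_k(f)(1,d_k)$.

**Definition 2.1 (Signature and margin).** The *signature* of $v\in\mathbb R^m$ at tone $k$ is

$$S_k(v):=\sum_{i=1}^m v_i\,N(\zeta_k)G_i(\zeta_k)V_k\in\mathbb C^{p\times r}.$$

The *margin* $\gamma\ge0$ is given by

$$\gamma^2:=\min_{|v|=1}\ \sum_{k=1}^K\ \min_{c\in\mathbb C^r,\ |c|=1}|S_k(v)c|^2 .$$

Thus $\gamma>0$ means that, for each $v\ne0$, at least one $S_k(v)$ is injective. In the nominal steady state, the regressor combination $\sum_iv_iNG_iz$ has mean power $\frac12\sum_k|S_k(v)(1,d_k)|^2\ge\gamma^2|v|^2/2$. So the margin bounds the richness of the full regressor bank from below, for all disturbance phasors at once.

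### 2.3 Problem statement

A *trajectory* is any bounded solution of (1) on $t\ge0$ with the given input. No bound on $d$ is known, and $d$ may depend on the input and on the fault. The measured output is

$$\tilde y=y+\Delta(\mathfrak q)z,\qquad \max_{|\zeta|=1}\|\Delta(\zeta)\|\le\varepsilon, \tag{2}$$

where the *mismatch* $\Delta$ is an unknown real, stable, rational filter with unknown initial state. An *estimator* is any rule that computes $\hat f(T)$ from $\tilde y(0),\dots,\tilde y(T-1)$ and the problem data. The minimax error is

$$\mathscr E(\rho,\varepsilon):=\inf_{\hat f}\ \sup\ \limsup_{T\to\infty}|\hat f(T)-f|,$$

with the supremum over $|f|\le\rho$, all trajectories, and all mismatches satisfying (2). It is nondecreasing in both arguments. The estimator $\hat f\equiv0$ shows that $\mathscr E(\rho,\varepsilon)\le\rho$.

**Definition 2.2 (Disturbance-proof input).** The input is *disturbance-proof* if, for some $\rho>0$, $\mathscr E(\rho,\varepsilon)=O(\varepsilon)$ as $\varepsilon\to0$.

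**Problem 2.1 (Characterization).** Given a plant and a fault model, determine the disturbance-proof multisines and a corresponding estimator.

**Problem 2.2 (Fault capacity).** Given a plant and a $K$-tone input, find the largest number $m^\star$ of faults in a fault model for which the input is disturbance-proof. We set $m^\star=0$ if there is no such model.

**Remark 2.1 (Role of the mismatch).** Allowing $\varepsilon>0$ excludes guarantees that rely on some path from the disturbance being exactly zero. Theorem 4.3 shows that, for typical fault models, the impossibility results also hold at $\varepsilon=0$.

## 3 Fault estimation under unknown disturbances

### 3.1 Estimator design

Let $R_k:=R(\zeta_k)$ and $\mathscr Z_k:=\mathbb C^{n_y}\times\mathbb Cu_k$. The next lemma describes the phasors that are compatible with a fault.

**Lemma 3.1 (Exact residual equation).** The matrix $V_k$ is injective, and $R_k$ maps $\mathbb C^{n_y}\times\{0\}$ onto $\mathbb C^p$. For $f$ near zero, the matrices

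$$W_k(f):=V_k(f)\big(V_k^\dagger V_k(f)\big)^{-1},\qquad X_k(f):=R_kW_k(f)$$

are analytic in $f$, and $X_k(f)=S_k(f)+O(|f|^2)$. For $z\in\mathscr Z_k$,

$$z\in\operatorname{range}V_k(f)\iff R_kz=X_k(f)V_k^\dagger z. \tag{3}$$

*Proof:* See Section 7.1. ■

From the data, compute

$$\hat z_k:=\Big(\frac2T\sum_{t=0}^{T-1}\tilde y(t)\zeta_k^{-t},\ u_k\Big),\qquad c_k:=V_k^\dagger\hat z_k,$$

and define

$$\hat f_{\rm lin}(T)\in\arg\min_{g\in\mathbb R^m}\sum_k\frac{|R_k\hat z_k-S_k(g)c_k|^2}{|c_k|^2},\qquad
\hat f_{\rm nl}(T)\in\arg\min_{|g|\le\rho}\sum_k\frac{|R_k\hat z_k-X_k(g)c_k|^2}{|c_k|^2}. \tag{4}$$

Both return zero if some $c_k=0$. The first is a linear regression, as in [1]. The weights prevent a large disturbance at one tone from overwhelming the other tones.

**Theorem 3.1 (Characterization of disturbance-proof inputs).** A $K$-tone input is disturbance-proof if and only if $\gamma>0$. More precisely:

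(i) If $\gamma>0$, there are $\rho,\varepsilon_0,C>0$ such that, for all $|f|\le\rho$, $\varepsilon\le\varepsilon_0$, all trajectories and all mismatches (2),

$$\limsup_{T\to\infty}|\hat f_{\rm lin}(T)-f|\le C(|f|^2+\varepsilon),\qquad \limsup_{T\to\infty}|\hat f_{\rm nl}(T)-f|\le C\varepsilon .$$

(ii) If $\gamma=0$, then for each $\rho>0$ there is $c>0$ such that $\mathscr E(\rho,\varepsilon)\ge c\sqrt\varepsilon$ for all small $\varepsilon$.

*Proof:* See Section 7.1. ■

The constant $C$ is the same for all disturbances. The time needed to approach the limit may depend on the trajectory and on $\Delta$.

**Remark 3.1 (Structural requirements).** An injective signature needs $p\ge r$, that is, $n_y\ge2n_d+1$. This is the elementary count that two competing explanations of the data each have $n_d$ free disturbances. For the same reason, the margin computed from a single residual is zero whenever $n_d\ge1$. Finally, $\gamma>0$ requires $\sum_iv_i[H_i'\ \ L_i']$ to have rank at least $n_d+1$ at some tone, for every $v\neq0$. So if $n_d\ge1$, no multisine is disturbance-proof for a fault that alters only one equation.

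### 3.2 Input design for a given fault model

Define the rational matrices

$$\Sigma_u(v):=\sum_iv_iNG_i\begin{bmatrix}T_u(\cdot,0)\\ I\end{bmatrix},\qquad \Sigma_d(v):=\sum_iv_iNG_i\begin{bmatrix}T_d(\cdot,0)\\0\end{bmatrix}.$$

**Proposition 3.1 (Existence of an input).** A disturbance-proof multisine exists if and only if the normal ranks satisfy

$$\operatorname{rank}\Sigma_d(v)=n_d<\operatorname{rank}[\Sigma_u(v)\ \ \Sigma_d(v)]\qquad\text{for all }v\ne0. \tag{5}$$

In that case almost every $m$-tone input is disturbance-proof, and so is some periodic one. For every plant with $p>n_d$, there are fault models satisfying (5) for which fewer than $m$ tones never suffice.

*Proof:* See Section 7.2. ■

The hardest fault models thus need one tone per fault. We now turn to the best possible ones.

## 4 Fault capacity of a multisine

### 4.1 A limit for all estimators

Each tone supplies $p$ complex residual equations, and the disturbance has $n_d$ complex amplitudes with which to satisfy them. This suggests a capacity of $2K(p-n_d)$. The valid bound has an arithmetic correction. Define

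$$\overline\kappa:=\min_{0\le i\le\min(n_d,p)}\left[p-i+\nu\!\left(\binom pi\right)\right].$$

**Theorem 4.1 (Impossibility).** For every plant, every $K$-tone input and every fault model with $m>2K\overline\kappa$ faults, there is $\rho_0>0$ such that

$$\mathscr E(\rho,\varepsilon)=\rho\qquad\text{for all }0<\rho\le\rho_0\text{ and all }\varepsilon>0 .$$

In particular, $m^\star\le2K\overline\kappa$.

*Proof:* See Section 7.3. ■

The proof finds a fault $f$ of norm $\rho$ that gives the same measurements as $-f$. When $p=r$ is odd, the reason is simple. The $K$ complex functions $\det(X_k(f)-X_k(-f))$ are odd, so for $m>2K$ they have a common zero on the sphere by the Borsuk–Ulam theorem. For even $p$ the determinants are even, and more faults can indeed be estimated.

### 4.2 Attaining the limit

**Definition 4.1 (Full class).** A finite-dimensional real vector space $\mathscr F$ of pairs $(H',L')$ is *full* for the input if the linear map that sends a pair to its $K$ signatures is onto $(\mathbb C^{p\times r})^K$.

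Full classes exist for every plant, and they can consist of ordinary constant parameter changes.

**Lemma 4.1 (Two full classes).** Fix a $K$-tone input.

(i) For every plant, the pairs $(0,L')$ with $\deg L'\le2K-1$ form a full class.

(ii) For almost every stable state-space plant with $n_x\ge2Kr$ and $n_y>n_d$, the constant perturbations of the output matrix form a full class.

*Proof:* See Section 7.4. ■

Define

$$\underline\kappa:=\max_{b=0,1,2,\dots}\ (b+1)\left(\left\lfloor\frac p{2^b}\right\rfloor-\left\lfloor\frac{n_d}{2^b}\right\rfloor\right).$$

**Theorem 4.2 (Attainment).** Let $\mathscr F$ be full for a $K$-tone input, and let $1\le m\le2K\underline\kappa$. Then the input is disturbance-proof for a nonempty open set of fault models in $\mathscr F^m$. In particular, $m^\star\ge2K\underline\kappa$.

*Proof:* See Section 7.4. ■

**Corollary 4.1 (Exact capacity).** For every plant and every $K$-tone input, the capacity is as follows.

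| Case | $m^\star$ |
|---|---|
| $n_y\le2n_d$ | $0$ |
| $n_y=2n_d+1$ | $2K\,[1+\nu(n_d+1)]$ |
| $n_y=2n_d+2$ | $2K\,[1+\nu((n_d+1)(n_d+2))]$ |
| $n_d=1$ | $4K\lfloor(n_y-1)/2\rfloor$ |
| $\binom p{n_d}$ odd (including $n_d=0$) | $2K(n_y-2n_d)$ |

Whenever $n_y>2n_d$,

$$2K(n_y-2n_d)\le m^\star\le2K(n_y-2n_d+\log_2p).$$

*Proof:* See Section 7.4. ■

With the minimal number of sensors and $n_d=0,1,\dots,7$, each tone serves

$$2,\ 4,\ 2,\ 6,\ 2,\ 4,\ 2,\ 8$$

faults, respectively. For the periodic designs of [1], a zero-mean input of odd period $P$ has at most $(P-1)/2$ tones. The best capacity among these inputs is therefore exactly $(P-1)(1+\nu(n_d+1))$ when $n_y=2n_d+1$.

### 4.3 Typical fault models and exact masking

**Theorem 4.3 (Generic threshold).** Let $\mathscr F$ be full for a $K$-tone input, and let $m\ge1$.

(i) If $m\le2K(p-n_d)$, the input is disturbance-proof for almost every fault model in $\mathscr F^m$. Otherwise it fails to be so on a nonempty open set.

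(ii) For almost every fault model for which the input is not disturbance-proof, there are $D,\rho_0>0$ such that, for every $0<\rho\le\rho_0$:

- $\mathscr E(\rho,0)=\rho$;
- some fault of norm $\rho$ has a multisine trajectory with $\sup_t|d(t)|\le D$ and $R(\mathfrak q)z\equiv0$.

*Proof:* See Section 7.5. ■

For $n_y=2n_d+1$ there are thus three regimes. Up to $2K$ faults, almost every fault model succeeds. From there up to $2K(1+\nu(n_d+1))$, success and failure both occur on open sets. Beyond that, every fault model fails, and almost every one has faults that leave all residuals identically zero.

## 5 Examples

### 5.1 The pendulum-cart system

The continuous-time example of [1] has two sensors and one disturbance, the slope of the track. This is one sensor fewer than $2n_d+1$, and masking can be checked directly. With zero cart velocity, the linearized equations for the pendulum angle $\theta$ and the slope $d$ are, in the notation of [1],

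$$\begin{bmatrix}M_pl\,\mathfrak q^2&(M+M_p)g\\(I+M_pl^2)\mathfrak q^2+M_pgl&-M_pgl\end{bmatrix}\begin{bmatrix}\theta\\ d\end{bmatrix}=\begin{bmatrix}1&0\\0&0.1\end{bmatrix}u .$$

At $\mathfrak q=\mathrm j\omega$, the determinant vanishes for exactly one $\omega>0$. For every multisine that avoids this frequency, some slope profile therefore holds the cart at rest in the linear model. The friction fault multiplies only the velocity, so it is then invisible, whatever its size.

### 5.2 Four faults from one sinusoid

Consider three sensors and one disturbance:

$$y_1=d,\qquad \mathfrak qy_2=(f_1+f_2\mathfrak q)u-(f_3-f_4\mathfrak q)d,\qquad \mathfrak qy_3=(f_3+f_4\mathfrak q)u+(f_1-f_2\mathfrak q)d .$$

Take $u(t)=\cos(\pi t/2)$ and the residuals $(\mathfrak qy_2,\mathfrak qy_3)$. The signature is Alamouti's matrix [12],

$$S_1(v)=\begin{bmatrix}v_1+\mathrm jv_2&-v_3+\mathrm jv_4\\ v_3+\mathrm jv_4&v_1-\mathrm jv_2\end{bmatrix},\qquad |S_1(v)(1,d_1)|^2=|v|^2(1+|d_1|^2).$$

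Hence $\gamma=1$, and the disturbance can only add excitation. Counting equations predicts two faults, but four are estimated. By Corollary 4.1, a plant with five sensors and two disturbances supports only two.

## 6 Conclusion

We characterized the multisines that allow small multiplicative faults to be estimated uniformly over all disturbances. With the fewest possible sensors, their capacity is exactly proportional to the number of tones, with a factor set by the power of two dividing $n_d+1$.

We have not determined $m^\star$ when $\underline\kappa<\overline\kappa$. For one tone, this is a complex variant of the existence problem for nonsingular bilinear maps, whose real version is unsolved in general [13]. Our results are also local in the fault and concern inputs that the disturbance can anticipate. Known disturbance bounds and unpredictable inputs lead to different problems.

## 7 Technical proofs

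Faults are restricted to a closed ball on which Lemma 3.1 holds. The letter $C$ denotes constants that depend only on the plant, the fault model and the input.

### 7.1 Proof of Theorem 3.1

*Proof of Lemma 3.1:* All polynomial matrices are evaluated at $\zeta_k$. If $V_k(\alpha,d)=0$, then $\alpha=0$ and $H(x,d)=0$ for some $x$. Assumption 2.1(a) gives $d=0$, so $V_k$ is injective.

Since $N$ has full row rank, $\ker N=\operatorname{range}H$. Thus $R_kz=0$ if and only if $z$ solves the nominal equations for some $\xi$. For $z\in\mathscr Z_k$, this means $z\in\operatorname{range}V_k$. The kernel of $R_k$ on $\mathbb C^{n_y}\times\{0\}$ therefore has dimension $n_d$, and the image has dimension $p$.

It also follows that $z\mapsto(V_k^\dagger z,R_kz)$ is injective on $\mathscr Z_k$. This map sends $W_k(f)c$ to $(c,X_k(f)c)$, which proves (3). Analyticity follows from Assumption 2.1(b) and $V_k^\dagger V_k=I$.

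The expansion is the phasor form of [1, Lemma 3.1]. Let $z=V_k(f)c$ with $|c|=1$, and let $\xi$ be the corresponding latent phasor. Multiplying (1) by $H^\dagger$ gives $\xi=-H^\dagger Lz+O(|f|)$. Multiplying it by $N$ then gives

$$R_kz=-\sum_if_iN(H_i'\xi+L_i'z)=\sum_if_iNG_iz+O(|f|^2).$$

Since $V_k(f)=V_k+O(|f|)$, we obtain $X_k(f)=S_k(f)+O(|f|^2)$. ■

All lower bounds on the error use the following lemma.

**Lemma 7.1 (Indistinguishable faults).** There is $C_0$, depending only on the frequencies, with the following property. Let $|f|,|f'|\le\rho$ and $\delta\ge0$. Suppose that, for each $k$, there are $z_k\in\operatorname{range}V_k(f)$ and $z_k'\in\operatorname{range}V_k(f')$ that have the same nonzero input component and satisfy $|z_k-z_k'|\le\delta|z_k|$. Then $\mathscr E(\rho,C_0\delta)\ge|f-f'|/2$.

*Proof:* Rescale each pair by a common factor so that $z_k=(y_k,u_k)$ and $z_k'=(y_k',u_k)$. These are the phasors of multisine trajectories with input $u$ and faults $f$ and $f'$.

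The matrix $\Delta_k:=(y_k'-y_k)z_k^*/|z_k|^2$ has norm at most $\delta$. Lagrange interpolation at the $2K$ distinct points $\zeta_k,\bar\zeta_k$ gives a real polynomial $\Delta$ in $\mathfrak q^{-1}$ with $\Delta(\zeta_k)=\Delta_k$ and norm at most $C_0\delta$ on the unit circle. Start this filter in steady state.

The measured output under $(f,\Delta)$ then equals the measured output under $(f',0)$ at all times. Every estimator has limiting error at least $|f-f'|/2$ in one of the two cases. ■

*Proof of Theorem 3.1(i):* For a bounded signal $s$, write $[s]_k:=\frac2T\sum_{t<T}s(t)\zeta_k^{-t}$. Then

$$[\mathfrak qs]_k=\zeta_k[s]_k+O(1/T),\qquad [u]_k=u_k+O(1/T).$$

The $O(1/T)$ terms here and below may depend on the trajectory and on $\Delta$. Put $z_k:=V_k(f)(1,[d]_k)$. Applying these identities to (1) and to the difference equation of $\Delta$ gives

$$[z]_k=z_k+O(1/T),\qquad \hat z_k=z_k+(\Delta(\zeta_k)z_k,0)+O(1/T).$$

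As $|z_k|\ge|u_k|>0$, we have $|\hat z_k-z_k|\le\delta_T|z_k|$ with $\delta_T\to\varepsilon$.

From $z_k=W_k(f)V_k^\dagger z_k$ we get $|z_k|\le C|c_k|+C\delta_T|z_k|$. For small $\varepsilon_0$ and large $T$, it follows that $|z_k|\le C|c_k|$, and in particular $c_k\ne0$. By (3),

$$|R_k\hat z_k-X_k(f)c_k|=\big|(R_k-X_k(f)V_k^\dagger)(\hat z_k-z_k)\big|\le C\delta_T|c_k|. \tag{6}$$

Let $b$, $\mathscr Sg$ and $\mathscr X(g)$ be the stacks over $k$ of $R_k\hat z_k/|c_k|$, $S_k(g)c_k/|c_k|$ and $X_k(g)c_k/|c_k|$. By (6), Definition 2.1 and Lemma 3.1,

$$|b-\mathscr X(f)|\le C\delta_T,\qquad |\mathscr Sg|\ge\gamma|g|,\qquad |\mathscr X(f)-\mathscr Sf|\le C|f|^2.$$

Linear least squares is an orthogonal projection, so

$$\gamma|\hat f_{\rm lin}-f|\le|b-\mathscr Sf|\le C(\delta_T+|f|^2).$$

On the ball of radius $\rho$, the derivative of $\mathscr X-\mathscr S$ has norm at most $C\rho$. Choose $\rho$ with $C\rho\le\gamma/2$. Since $f$ is feasible for the second problem in (4),

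$$\tfrac\gamma2|\hat f_{\rm nl}-f|\le|\mathscr X(\hat f_{\rm nl})-\mathscr X(f)|\le2|b-\mathscr X(f)|\le C\delta_T .$$

Letting $T\to\infty$ proves both bounds. ■

*Proof of Theorem 3.1(ii):* Choose unit vectors $v$ and $c_k$ with $S_k(v)c_k=0$ for all $k$. Let $f=\tau v$ with small $\tau>0$.

The input component of $W_k(f)c$ is a nonzero linear function of $c$. So there is $c_k'$ with $|c_k'-c_k|\le\tau$ such that $z_k:=W_k(f)c_k'$ has a nonzero input component. Then $|z_k|\ge1/C$ and $|R_kz_k|=|X_k(f)c_k'|\le C\tau^2$.

By the surjectivity in Lemma 3.1, changing the output component of $z_k$ by at most $C\tau^2$ gives a vector $z_k'$ with $R_kz_k'=0$. By (3), $z_k'\in\operatorname{range}V_k$. Lemma 7.1 with $f'=0$ yields $\mathscr E(\rho,C\tau^2)\ge\tau/2$. ■

### 7.2 Proof of Proposition 3.1

Tones $\vartheta=(\zeta,a)$ range over the connected manifold

$$\Theta:=\{|\zeta|=1,\ \operatorname{Im}\zeta>0\}\times(\mathbb C^{n_u}\setminus\{0\}),$$

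of real dimension $n:=2n_u+1$. The signature at $\vartheta$ is $S(v;\vartheta)=[\Sigma_u(v)(\zeta)a\ \ \Sigma_d(v)(\zeta)]$. A rational matrix attains its normal rank outside a finite set. Hence (5) says exactly that each $v\neq0$ has an injective signature at some tone. Necessity follows from Theorem 3.1.

For sufficiency we use the dimension count of [8]. For $v\ne0$, the function $\det(S^*S)$ is analytic on $\Theta$ and not identically zero. Its zero set $B_v$ is therefore semialgebraic of dimension at most $n-1$. The semialgebraic set

$$\{(v,\vartheta_1,\dots,\vartheta_m):\ |v|=1,\ \vartheta_k\in B_v\text{ for all }k\}$$

has dimension at most $(m-1)+m(n-1)=mn-1$. Its projection to $\Theta^m$ has measure zero, and $\gamma>0$ outside this projection. As $\gamma$ is continuous in the tones, the frequencies can be chosen as rational multiples of $\pi$.

For the last claim, use Lemma 4.1(i) to choose a pair $(0,L_0')$ whose signature $S^0(\vartheta)$ is injective at some tone. Set $H_i'=0$ and $L_i'=(\mathfrak q^{m+i-2}+\mathfrak q^{m-i})L_0'$. Then

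$$S(v;\vartheta)=2\zeta^{m-1}\Big(\sum_{i=1}^mv_i\cos((i-1)\omega)\Big)S^0(\vartheta).$$

For $v\neq0$ the scalar factor has finitely many zeros in $(0,\pi)$, so (5) holds. For any $m-1$ frequencies, some $v\ne0$ makes that factor vanish at all of them. ■

### 7.3 Proof of Theorem 4.1

For a compact Hausdorff space $Y$, let $KU(Y)$ be the Grothendieck ring of complex vector bundles on $Y$. We use two published facts.

**F1** [14, Theorem 7.3]. Let $\eta$ be the complexified tautological line bundle on $\mathbb{RP}^{m-1}$, and let $\sigma:=\eta-1\in KU(\mathbb{RP}^{m-1})$. Then $\eta^2=1$ and $\sigma^2=-2\sigma$, and $\sigma$ has additive order $2^{\lfloor(m-1)/2\rfloor}$.

**F2** [15, Chapter II]. If closed sets $A_1,\dots,A_K$ cover $Y$ and $\beta\in KU(Y)$ restricts to zero on each of them, then $\beta^K=0$. Indeed, $\beta$ lifts to each relative group $KU(Y,A_k)$, and the product of the lifts lies in $KU(Y,Y)=0$.

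**Lemma 7.2 (Simultaneous rank loss).** Let $r\le p$, and let $F_1,\dots,F_K:\mathbb S^{m-1}\to\mathbb C^{p\times r}$ be continuous and odd. If at every $v$ some $F_k(v)$ is injective, then

$$m\le2K\left[p-i+\nu\!\left(\binom pi\right)\right]\qquad\text{for }i=0,\dots,r-1 .$$

*Proof:* By compactness, $s_0:=\min_v\max_ks_{\min}(F_k(v))>0$, where $s_{\min}$ is the smallest singular value. The closed sets

$$A_k:=\{[v]:\ s_{\min}(F_k(v))\ge s_0\}$$

cover $\mathbb{RP}^{m-1}$.

Sections of $\eta$ are the odd complex functions on the sphere. The columns of $F_k$ are thus $r$ sections of $\eta^{\oplus p}$ that are pointwise independent over $A_k$. Hence $\eta^{\oplus p}\cong\mathbb C^r\oplus Q_k$ over $A_k$, for some bundle $Q_k$. Taking exterior powers gives

$$(1+t\eta)^p=(1+t)^r\sum_jt^j\Lambda^jQ_k\qquad\text{in }KU(A_k)[t].$$

Substitute $\tau=1+t$, so that $1+t\eta=\tau\eta-\sigma$. The right side is divisible by $\tau^r$. For $i<r$, the coefficient $\binom pi\eta^i(-\sigma)^{p-i}$ of $\tau^i$ on the left must therefore vanish on $A_k$. As $\eta$ is a unit, $\beta:=\binom pi\sigma^{p-i}$ restricts to zero on every $A_k$.

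By F2 and F1, and since $p-i\ge1$,

$$0=\beta^K=\pm\binom pi^{K}2^{K(p-i)-1}\sigma .$$

Comparing with the order of $\sigma$,

$$K\left[p-i+\nu\!\left(\binom pi\right)\right]\ge\left\lfloor\frac{m-1}2\right\rfloor+1\ge\frac m2 .\qquad■$$

*Proof of Theorem 4.1:* Fix a small $\rho>0$ and consider the odd maps

$$F_k(v):=X_k(\rho v)-X_k(-\rho v).$$

There is a unit vector $v$ at which none of them is injective. This is immediate if $p<r$, and otherwise follows from Lemma 7.2 because $m>2K\overline\kappa$.

Set $f=\rho v$ and choose $c_k\ne0$ with $X_k(f)c_k=X_k(-f)c_k$. By (3), the nonzero vector $a_k:=W_k(f)c_k$ lies in the ranges of both $V_k(f)$ and $V_k(-f)$. For $\lambda>0$, put

$$z_k:=V_k(f)e_1+\lambda a_k,\qquad z_k':=V_k(-f)e_1+\lambda a_k .$$

These vectors have the same input component, which is nonzero for large $\lambda$. Their difference does not depend on $\lambda$, while $|z_k|\to\infty$. So Lemma 7.1 applies with $f'=-f$ and every $\delta>0$. It gives $\mathscr E(\rho,\varepsilon)\ge\rho$ for every $\varepsilon>0$. By monotonicity in $\rho$, the input is not disturbance-proof. ■

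### 7.4 Proofs of Lemma 4.1, Theorem 4.2 and Corollary 4.1

*Proof of Lemma 4.1:* (i) The signature of $(0,L')$ is $-N(\zeta_k)L'(\zeta_k)V_k$. The first factor is surjective and the last is injective. By interpolation at $\zeta_k,\bar\zeta_k$, the values $L'(\zeta_k)$ can be prescribed freely.

(ii) Let the state equation be $\mathfrak qx=Ax+B_uu+B_dd$. Assumption 2.1(a) holds for almost every plant, because a generic system with more outputs than disturbances has no invariant zeros from $d$ to $y$. A perturbation $C'$ of the output matrix has signature

$$R_k\begin{bmatrix}C'\Xi_k\\0\end{bmatrix},\qquad \Xi_k:=(\zeta_kI-A)^{-1}[B_uu_k\ \ B_d].$$

Suppose that the $2Kr$ columns of all $\Xi_k$ and $\bar\Xi_k$ are independent. Then a real $C'$ can give the products $C'\Xi_k$ arbitrary values, and fullness follows from Lemma 3.1.

Independence is the nonvanishing of a rational function of $(A,B_u,B_d)$, so one example suffices. Choose a real vector $a$ with $a^{\mathsf T}u_k\ne0$ for all $k$. Let the state store the last $2K$ values of $a^{\mathsf T}u$ and of each disturbance, and set any remaining states to zero. After reordering and scaling, the columns form $r$ Vandermonde blocks with distinct nodes. ■

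*Proof of Theorem 4.2:* We use the standard square complex orthogonal designs [9], [16]. Define real-linear maps $O_b:\mathbb C^{b+1}\to\mathbb C^{2^b\times2^b}$ by $O_0(\alpha)=\alpha$ and

$$O_b(a,\alpha):=\begin{bmatrix}O_{b-1}(a)&-\bar\alpha I\\ \alpha I&O_{b-1}(a)^*\end{bmatrix},\qquad a\in\mathbb C^b,\ \alpha\in\mathbb C .$$

Induction gives $O_b(w)^*O_b(w)=|w|^2I$ for all $w\in\mathbb C^{b+1}$.

Rectangular matrices come from the usual device of polynomial multiplication (see [13, Lemma 3.1]). Let $b$ attain $\underline\kappa$, and put $g:=\lfloor n_d/2^b\rfloor$ and $\ell:=\lfloor p/2^b\rfloor-g\ge1$. For

$$w=(w_0,\dots,w_{\ell-1})\in(\mathbb C^{b+1})^\ell\cong\mathbb R^{2\underline\kappa},$$

consider multiplication by $\sum_jO_b(w_j)s^j$ on $\mathbb C^{2^b}$-valued polynomials of degree at most $g$. For $w\neq0$ it is injective, because the lowest nonzero coefficient of the multiplier is invertible.

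Its matrix has $2^b(g+1)\ge r$ columns and $2^b(g+\ell)\le p$ rows. Keep $r$ columns and append zero rows. This gives a real-linear map $\Gamma:\mathbb R^{2\underline\kappa}\to\mathbb C^{p\times r}$ such that $\Gamma(w)$ is injective for every $w\ne0$.

Embed $\mathbb R^m$ in $(\mathbb R^{2\underline\kappa})^K$, and write $v=(v^{(1)},\dots,v^{(K)})$. By fullness, some fault model in $\mathscr F^m$ has $S_k(v)=\Gamma(v^{(k)})$, and hence $\gamma>0$. The margin is continuous in the fault model, so Theorem 3.1 completes the proof. ■

*Proof of Corollary 4.1:* If $p\le n_d$, the choice $i=p$ gives $\overline\kappa=0$. Otherwise, the choices $b=0$ and $i=n_d$ give

$$p-n_d\le\underline\kappa,\qquad\overline\kappa\le p-n_d+\nu\!\left(\binom p{n_d}\right). \tag{7}$$

This settles the case of an odd binomial coefficient. It also gives the general estimate, because by Kummer's theorem the valuation is at most $\log_2p$.

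For any integer $n$ with $n_d<n\le p$, the choice $b=\nu(n)$ gives $\underline\kappa\ge1+\nu(n)$.

If $p=n_d+1$, the upper bound in (7) is $1+\nu(p)$, which is attained with $n=p$.

If $p=n_d+2$, that bound is $1+\nu(p(p-1))$, which is attained with $n$ the even member of $\{p-1,p\}$.

If $n_d=1$, then $\overline\kappa=\min\{p,\ p-1+\nu(p)\}=2\lfloor p/2\rfloor$, which is attained with $b=1$. ■

### 7.5 Proof of Theorem 4.3

Let $\Omega:=\mathbb S^{m-1}\times(\mathbb S^{2r-1})^K$, with $\mathbb S^{2r-1}\subset\mathbb C^r$. For a fault model $\theta\in\mathscr F^m$, define

$$\Phi_\theta:\Omega\to\mathbb C^{pK},\qquad\Phi_\theta(v,c_1,\dots,c_K):=(S_k(v)c_k)_k .$$

By Theorem 3.1, the input is disturbance-proof exactly when $\Phi_\theta$ has no zero. Let $\Omega_k\subset\Omega$ be the set where the first entry of $c_k$ vanishes. It is a submanifold of codimension two, or empty if $r=1$.

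At each point of $\Omega$, the linear map $\theta\mapsto\Phi_\theta(v,c)$ is onto, by fullness. By the parametric transversality theorem [17, Chapter 2, §3], for almost every $\theta$, zero is a regular value of $\Phi_\theta$ and of its restrictions to all $\Omega_k$. For such $\theta$, the zero set $Z$ is empty or a manifold of dimension

$$m-1+K(2r-1)-2Kp .$$

*Proof of (i):* Each $c_k$ can be multiplied by an arbitrary phase, so a nonempty $Z$ has dimension at least $K$. This requires $m>2K(p-n_d)$, which proves the first claim.

Conversely, let $m>2K(p-n_d)$. By fullness, choose $S_k(e_1)=[0\ \ D_0]$ for all $k$, where $D_0\in\mathbb C^{p\times n_d}$ has maximal rank. The subspace $(\operatorname{range}D_0)^K$ has real codimension $2K\max(p-n_d,0)\le m-1$. Choose the vectors $(S_k(e_i)e_1)_k$, $i=2,\dots,m$, so that they span a real complement of it.

Then $\Phi_\theta$ vanishes at $v=e_1$, $c_k=e_1$, and its derivative there is onto. By the implicit function theorem, every nearby fault model also has a zero. ■

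*Proof of (ii):* Take $\theta$ with the regularity above and $Z\neq\emptyset$. Each $Z\cap\Omega_k$ has codimension two in $Z$ or is empty. So there is a zero $(v^0,c^0)$ at which every $c_k^0$ has a nonzero first entry. Consider

$$\Psi^1_\rho(v,c):=\Big(\frac{X_k(\rho v)}{\rho}c_k\Big)_k,\qquad \Psi^2_\rho(v,c):=\Big(\frac{X_k(\rho v)-X_k(-\rho v)}{2\rho}c_k\Big)_k .$$

By Lemma 3.1, both maps extend smoothly to $\rho=0$, where they equal $\Phi_\theta$. By the implicit function theorem, for small $\rho$ each has a zero $(v,c)$ that tends to $(v^0,c^0)$ as $\rho\to0$. In both cases $z_k:=W_k(\rho v)c_k$ tends to $V_kc_k^0$, whose input component is nonzero.

For $\Psi^2_\rho$, (3) shows that $z_k$ lies in the ranges of both $V_k(\rho v)$ and $V_k(-\rho v)$. Lemma 7.1 with $\delta=0$ gives $\mathscr E(\rho,0)=\rho$.

For $\Psi^1_\rho$, we have $R_kz_k=0$. Rescale $z_k$ to the form $V_k(\rho v)(1,d_k)$. As $\rho\to0$, the vector $(1,d_k)$ tends to $c_k^0$ divided by its first entry, so $d_k$ stays bounded. The corresponding multisine trajectory has fault $\rho v$, a disturbance bounded independently of $\rho$, and $R(\mathfrak q)z\equiv0$. ■

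## References

[1] G. de A. Gleizer, P. Mohajerin Esfahani, and T. Keviczky, "Active estimation of multiplicative faults in dynamical systems," arXiv preprint, June 2025.

[2] S. L. Campbell and R. Nikoukhah, *Auxiliary Signal Design for Failure Detection*. Princeton University Press, 2004.

[3] J. K. Scott, R. Findeisen, R. D. Braatz, and D. M. Raimondo, "Input design for guaranteed fault diagnosis using zonotopes," *Automatica*, vol. 50, 2014.

[4] J. R. Münster et al., "Input design for maximizing statistical detection of parametric faults in linear discrete-time systems," arXiv:2611.36116, 2026.

[5] D. Gómez-Gutiérrez, A. Ramírez-Treviño, J. Ruiz-León, and S. Di Gennaro, "On the observability of continuous-time switched linear systems under partially unknown inputs," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[6] H. Sandberg and A. Teixeira, "From control system security indices to attack identifiability," arXiv:1604.05476, 2016.

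[7] M. Gevers, A. S. Bazanella, X. Bombois, and L. Mišković, "Identification and the information matrix: How to get just sufficiently rich?" *IEEE Trans. Automatic Control*, vol. 54, 2009.

[8] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Science*, vol. 12, 2002.

[9] J. F. Adams, P. D. Lax, and R. S. Phillips, "On matrices whose real linear combinations are nonsingular," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[10] M. F. Atiyah, "Immersions and embeddings of manifolds," *Topology*, vol. 1, 1962.

[11] A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Transl.*, ser. 2, vol. 55, 1966.

[12] S. M. Alamouti, "A simple transmit diversity technique for wireless communications," *IEEE J. Selected Areas in Communications*, vol. 16, 1998.

[13] F. Frick and M. Harrison, "Spaces of embeddings: Nonsingular bilinear maps, chirality, and their generalizations," arXiv:2010.11996, 2020.

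[14] J. F. Adams, "Vector fields on spheres," *Annals of Mathematics*, vol. 75, 1962.

[15] M. F. Atiyah, *K-Theory*. Benjamin, 1967.

[16] O. Tirkkonen and A. Hottinen, "Square-matrix embeddable space-time block codes for complex signal constellations," *IEEE Trans. Information Theory*, vol. 48, 2002.

[17] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.
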